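# On the Worst-Case Spectral Gap of Two-Block Gibbs Samplers for Random Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much log-concave data can slow the two-block Gibbs sampler for a hierarchical random effects model. The model has $m$ normal random effects of dimension $p$, a proper inverse-Wishart prior with $\nu>p-1$ degrees of freedom on their covariance matrix, and a normal prior on the fixed effects. Both blocks are updated exactly. We measure the data by their evidence ratio, the prior mean of the likelihood of the random effects divided by its supremum.

For $m\ge p$, the smallest spectral gap among bounded log-concave likelihoods with evidence ratio at least $z$ has exact order
$$\frac{z\,\log^{\nu}(e/z)}{m}\quad\text{if }p=1,\qquad\qquad \frac{z^{(\nu+p-1)/(\nu-p+1)}}{m}\quad\text{if }p\ge2,$$
with constants depending only on $p$ and $\nu$. Without data the gap has order $1/m$, so the worst slowdown does not depend on the number of random effects.

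For $p=1$, restricting the random effects to a convex set costs at most a factor of 24. For $p\ge2$ and $m\ge p$, convex restrictions attain the worst order, and a normal linear mixed model with one fixed effect attains it up to logarithms.

## 1 Introduction

Nygren studies two-block Gibbs samplers for two classes of models with log-concave likelihoods. In the first class the prior is normal, and the guiding idea is that data weaken the dependence between the blocks, so that the sampler run on the prior serves as a benchmark. In the second class the covariance matrix of the random effects is unknown, and no such comparison is made. The data instead enter the minorization constant (Theorem 4.2 there) through a marginal likelihood divided by an upper bound for the likelihood. This suggests a question. In the second class, how much slower than the prior can the posterior be, given a ratio of this kind?

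Geometric ergodicity has been established for normal mixed models with scalar variance components by Hobert and Geyer (1998), Jones and Hobert (2004), Román and Hobert (2015) and Abrahamsen and Hobert (2017). Wang and Roy (2018) treat probit models, and de la Cruz and Humeniy (2026) treat heavy-tailed random effects. These papers use drift conditions for particular likelihoods. Ascolani and Zanella (2024) allow general likelihoods and bound mixing times as the number of groups grows, for data generated by the model. The gap bound of Ascolani, Lavenant and Zanella (2024) needs a strongly log-concave joint density, which we do not have. The slowdown by a factor $m$ for a scalar variance is known from Agapiou et al. (2014), and the results of Qin (2026) on scale mixtures give a gap of at least order $1/m$ for the scalar sampler without data.

Our question is also one about perturbing a Poincaré inequality. The principle of Holley and Stroock (1987) loses the ratio of the infimum of the likelihood to its supremum, which is zero for every nonconstant log-concave likelihood. Barthe and Milman (2013) avoid the infimum when the perturbed measure is log-concave, and Barthe and Klartag (2019) study symmetric log-concave perturbations. Our priors have heavy tails (compare Bobkov and Ledoux (2009)), and our posteriors can be multimodal. We know of no earlier bound of the correct order over all log-concave likelihoods.

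In this paper we find that order. Section 2 contains the background and the main theorem. Section 3 proves the lower bound for scalar effects by decomposing the likelihood into level sets, in the spirit of Madras and Randall (2002) and Qin (2026). Section 4 treats vector effects by joining pairs of points with segments, a device that goes back to Diaconis and Stroock (1991) and Cheeger and Colding (1996). The main new estimate there is a domination inequality for sums of inverse-Wishart matrices. Section 5 gives examples that match both lower bounds, and Section 6 discusses the scope of the results. Two appendices contain the remaining proofs.

## 2 Markov Chain Background

### 2.1 The Model

Let $\beta$ be the $m\times p$ matrix with rows $\beta_1,\dots,\beta_m$. The prior is
$$\beta_i\mid\Sigma\overset{iid}{\sim}N_p(0,\Sigma),\qquad \Sigma\sim IW(\nu,I),\qquad \nu>p-1,$$
with an independent normal prior on the fixed effects $\mu$. Here $IW(\nu,\Psi)$ has density proportional to $|\Psi|^{\nu/2}|\Sigma|^{-(\nu+p+1)/2}\operatorname{etr}(-\Psi\Sigma^{-1}/2)$, where $\operatorname{etr}=\exp\operatorname{tr}$. A linear change of the $\beta_i$ reduces any positive definite scale matrix to $I$. We write $\Pi_0$ and $E_0$ for the prior law of $(\beta,\Sigma)$ and its expectation, and put
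$$P=\Sigma^{-1},\qquad S=S(\beta)=I+\beta^T\beta,\qquad n=\nu+m,\qquad \delta=\nu-p+1 .$$

The sampler alternates between $\Sigma$ and $(\beta,\mu)$. The chain of values of $\Sigma$ depends on the data only through
$$L(\beta)=\int\pi(y\mid\beta,\mu)\,\pi(\mu)\,d\mu .$$
If $\pi(y\mid\cdot,\cdot)$ is bounded and log-concave, then so is $L$, since marginals of log-concave functions are log-concave (Prékopa 1973). We call any bounded measurable $L\ge0$ with $E_0L>0$ a *likelihood*. It is *quasi-concave* if the sets $\{L>u\}$ are convex. Its *evidence ratio* is
$$Z(L)=E_0L/\sup L\in(0,1].$$
We write $E_L$ and $\operatorname{Var}_L$ for moments under the posterior, which is proportional to $L\,d\Pi_0$.

Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and $\nu$ and may change from line to line. Standard facts about Wishart matrices are taken from Muirhead (1982).

### 2.2 The Spectral Gap

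Whatever $L$ is, $P$ given $\beta$ has the Wishart law $W(n,S^{-1})$. Hence, for a function $f$ of $\Sigma$, the functions
$$g(\beta)=E[f\mid\beta],\qquad v(\beta)=\operatorname{Var}(f\mid\beta)$$
do not depend on $L$, and
$$\operatorname{Var}_Lf=E_Lv+\operatorname{Var}_Lg. \tag{2.1}$$
The $\Sigma$-chain is reversible with nonnegative spectrum. Its spectral gap is
$$\operatorname{Gap}(L)=\inf_f\frac{E_Lv}{\operatorname{Var}_Lf},$$
where $f$ may range over either bounded or square integrable functions. The gap equals one minus the squared maximal correlation of $\beta$ and $\Sigma$, so the two may be interchanged in its definition (Liu, Wong and Kong 1994). From an initial law with square integrable density relative to the posterior, the total variation distance after $k$ steps is $O((1-\operatorname{Gap}(L))^k)$ (Roberts and Rosenthal 1997). We write $\operatorname{Gap}_0$ for the gap when $L\equiv1$.

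**Fact 2.1.** If $f=0$ on an event $A$ and $f=1$ on an event $B$, then
$$E_0[L]\operatorname{Var}_Lf=\min_aE_0[L(f-a)^2]\ge\tfrac12\min\{E_0[L;A],E_0[L;B]\}.$$

**Fact 2.2.** Let $\psi_1$ be the trigamma function, so that $\max(x^{-1},x^{-2})\le\psi_1(x)\le x^{-1}+x^{-2}$. The choice $f=\log|\Sigma|$ gives
$$\operatorname{Gap}_0\le\frac{\sum_{i=1}^p\psi_1((n-i+1)/2)}{\sum_{i=1}^p\psi_1((\nu-i+1)/2)}\le\frac Cm .$$

Our object of study is the worst-case gap
$$\gamma(z)=\inf\{\operatorname{Gap}(L):L\text{ a log-concave likelihood with }Z(L)\ge z\}.$$

**Theorem 2.1.** *Let $\nu>p-1$ and $m\ge p$, and define*
$$\kappa=\frac{\nu+p-1}{\nu-p+1},\qquad h(z)=\begin{cases}z\log^\nu(e/z),&p=1,\\ z^\kappa,&p\ge2.\end{cases}$$
*Then for every $z\in(0,1]$,*
$$c\,\frac{h(z)}m\le\gamma(z)\le C\,\frac{h(z)}m .$$

The proof is completed in subsection 5.3.

**Remark 2.1.** Since $\gamma(1)=\operatorname{Gap}_0$, the ratio $\gamma(z)/\operatorname{Gap}_0$ has order $h(z)$, uniformly in $m\ge p$. For $p\ge2$, the common choices $\nu=p$ and $\nu=p+1$ give the exponents $2p-1$ and $p$.

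## 3 Scalar Random Effects

In this section $p=1$, $\nu>0$ and $m\ge1$. For $d>0$, let $\lambda(d)=d^2/4$ if $d\le2$ and $\lambda(d)=d-1$ if $d\ge2$. Put $\Lambda=1+4m/\lambda(\nu)$.

### 3.1 Convex Constraints

We use one known variance inequality and one Poincaré inequality.

**Fact 3.1** (Nguyen and Wang; see Fradelizi, Madiman and Wang 2016)**.** If $X$ has a log-concave density $q$ on $\mathbf R^m$, then $\operatorname{Var}(\log q(X))\le m$.

**Lemma 3.1.** *Let $\tau>0$ have density proportional to $t^{d-1}e^{-W(t)}$, where $W$ is convex and $C^2$ on $(0,\infty)$. Then every bounded $C^1$ function $\phi$ satisfies*
$$\lambda(d)\operatorname{Var}\phi(\tau)\le E[\tau^2\phi'(\tau)^2].$$

*Proof.* See section 7. □

**Theorem 3.1.** *If $K\subset\mathbf R^m$ is convex with positive volume, then*
$$\operatorname{Gap}(1_K)\ge1/\Lambda\ge\operatorname{Gap}_0/24 .$$

*Proof.* The posterior density of $\tau=\Sigma^{-1/2}$ is proportional to $t^{\nu-1}e^{-t^2/2}\Pr(N_m(0,I)\in tK)$. The last factor is smooth in $t$. It is log-concave by Prékopa's theorem, because $\{(t,x):t>0,\ x\in tK\}$ is convex. So Lemma 3.1 applies with $d=\nu$.

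Let $G$ be a bounded function of $\beta$, and let $\phi(t)=E[G\mid\tau=t]$. Given $\tau=t$, the density of $\beta$ is proportional to $1_Ke^{-t^2|\beta|^2/2}$. By Fact 3.1,
$$t^2\phi'(t)^2=\operatorname{Cov}(G,t^2|\beta|^2\mid\tau=t)^2\le4m\operatorname{Var}(G\mid\tau=t).$$
Therefore
$$\operatorname{Var}G=E\operatorname{Var}(G\mid\tau)+\operatorname{Var}\phi(\tau)\le\Lambda\,E\operatorname{Var}(G\mid\tau),$$
which is the first inequality.

For the second, $\psi_1(n/2)\le6/n$ and $1/\psi_1(\nu/2)\le\lambda(\nu)$. Fact 2.2 then gives $\operatorname{Gap}_0\le6\lambda(\nu)/n$. Since $\lambda(\nu)\le\nu$, we also have $1/\Lambda\ge\lambda(\nu)/(4n)$. □

### 3.2 Models with Log-Concave Data

Normalize $\sup L=1$ and write $Z=Z(L)$. We begin with an explicit bound.

**Theorem 3.2.** *Every quasi-concave likelihood satisfies $\operatorname{Gap}(L)\ge Z/\Lambda\ge Z\operatorname{Gap}_0/24$.*

*Proof.* Let $(\beta,\Sigma)$ and $(\beta',\Sigma')$ be independent draws from $\Pi_0$, and let $K(u)=\{L>u\}$. We have
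$$L(\beta)L(\beta')\le\min\{L(\beta),L(\beta')\}=\int_0^11_{K(u)}(\beta)1_{K(u)}(\beta')\,du .$$
Applying Theorem 3.1 to each $K(u)$ of positive volume,
$$\begin{aligned}Z^2\operatorname{Var}_Lf&=\tfrac12E[L(\beta)L(\beta')(f(\Sigma)-f(\Sigma'))^2]\\&\le\int_0^1\Pi_0(K(u))^2\operatorname{Var}_{1_{K(u)}}f\,du\\&\le\Lambda\int_0^1E_0[1_{K(u)}v]\,du=\Lambda Z\,E_Lv.\qquad\square\end{aligned}$$

Log-concavity gains a logarithmic factor. The prior density of $\beta$ is proportional to the power $-(m+\nu)$ of the convex function $(1+|\beta|^2)^{1/2}$, so the following holds.

**Fact 3.2** (Borell 1975)**.** For convex sets $A,B\subset\mathbf R^m$ of positive volume and $\omega\in[0,1]$,
$$\Pi_0(\omega A+(1-\omega)B)^{-1/\nu}\le\omega\,\Pi_0(A)^{-1/\nu}+(1-\omega)\,\Pi_0(B)^{-1/\nu}.$$

**Theorem 3.3.** *Every log-concave likelihood satisfies $\operatorname{Gap}(L)\ge cZ\log^\nu(e/Z)/m$.*

*Proof.* Let $\theta=\log(e/Z)$. For $j\ge1$, put
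$$K_j=\{L>e^{-j}\},\qquad F_j=\Pi_0(K_j),\qquad a_j=e^{-j}F_j .$$
Shrinking a level set of positive volume toward a point where $L>e^{-1/2}$ shows that $F_1>0$. The function $\tilde L=\sum_je^{-j}1_{K_j}$ lies between $L/2$ and $2L$, so $\sum_ja_j\le2Z$. Markov's inequality gives $F_j\le e^jZ$.

Let $f_j=E_0[f\mid K_j]$ and $V_j=E_0[1_{K_j}(f-f_j)^2]$. By Theorem 3.1,
$$V:=\sum_je^{-j}V_j\le\Lambda E_0[\tilde Lv]\le2\Lambda Z\,E_Lv. \tag{3.1}$$
Replacing $L$ by $2\tilde L$ in the first line of the preceding display for $Z^2\operatorname{Var}_Lf$ and expanding, we get
$$Z^2\operatorname{Var}_Lf\le8ZV+4\sum_{i<k}a_ia_k(f_i-f_k)^2. \tag{3.2}$$

Since $K_j\subset K_{j+1}$, Jensen's inequality gives $F_j(f_j-f_{j+1})^2\le V_{j+1}$. Hence $\sum_ja_j(f_j-f_{j+1})^2\le eV$. By the Cauchy–Schwarz inequality,
$$(f_i-f_k)^2\le2\sum_{j=i}^{k-1}e^{(k-j)/2}(f_j-f_{j+1})^2 .$$
The sum in (3.2) is therefore at most $2eV\sup_jM_j$, where
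$$M_j=\sum_{i\le j<k}e^{-i-(k-j)/2}\,\frac{F_iF_k}{F_j}.$$

Fix $i\le j<k$, and put $l=k-j$ and $\omega=l/(k-i)$. Log-concavity gives $K_j\supset\omega K_i+(1-\omega)K_k$. By Fact 3.2,
$$F_iF_k/F_j\le2^\nu(\omega^\nu F_k+F_i).$$
If $k>\theta/2$, then $\omega\le(l+i)/k\le2(l+i)/\theta$. If $k\le\theta/2$, then $F_k\le e^{\theta/2}Z=e^{1-\theta/2}$. In both cases $\omega^\nu F_k\le C(l+i)^\nu\theta^{-\nu}$. Summing over $i,l\ge1$ gives
$$M_j\le C\theta^{-\nu}+CZ\le C\theta^{-\nu}.$$
Now (3.1) and (3.2) yield $Z^2\operatorname{Var}_Lf\le C\theta^{-\nu}\Lambda Z\,E_Lv$. Finally, $\Lambda\le Cm$. □

## 4 Vector Random Effects

In this section $p\ge2$ and $m\ge2$. We shall join two values of $\beta$ by a segment, along which $L$ is at least the product of its values at the ends. It is not enough to draw both ends from the prior. The sum of two independent prior covariance matrices has two large eigenvalues much more often than one such matrix does. We therefore draw one end from a prior with lighter tails. Put
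$$\nu'=\nu+2(p-1),\qquad\alpha=\frac{\delta}{2(p-1)},\qquad\xi^2=1+\frac1{2\alpha},\qquad\eta=\min(\delta,1),$$
and note that $\kappa=1+1/\alpha$. Let $\Pi_1$ and $E_1$ refer to the prior in which $IW(\nu,I)$ is replaced by $IW(\nu',\xi^2I)$.

### 4.1 A Segment Inequality

Let $(\beta,\Sigma)\sim\Pi_0$ and $(\beta',\Sigma')\sim\Pi_1$ be independent. For $t\in(0,1)$ and $s=1-t$, define
$$\beta_t=t\beta+s\beta',\qquad\Sigma_t=t^2\Sigma+s^2\Sigma',\qquad N_t=\operatorname{tr}\{\Sigma_t^{-1}(\Sigma+\Sigma')\}.$$
(In this section the subscript on $\beta_t$ marks a point of the segment, not a row.) Given $(\Sigma,\Sigma')$, the rows of $\beta_t$ are independent $N_p(0,\Sigma_t)$. This reduces the comparison of $\beta_t$ with the prior to a statement about $p\times p$ matrices, in which $m$ does not appear.

**Lemma 4.1.** *For every measurable $\phi\ge0$,*
$$E[N_t\,\phi(\Sigma_t)]\le C(ts)^{\eta-2}E_0\phi(\Sigma).$$

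*Proof.* See section 8. □

**Lemma 4.2.** *Let $H=\beta-\beta'$. For every measurable $\phi\ge0$,*
$$E\big[\phi(\beta_t)\operatorname{tr}\{HS(\beta_t)^{-1}H^T\}\big]\le C(ts)^{\eta-2}E_0\phi(\beta).$$

*Proof.* Write $S_t=S(\beta_t)$ and $G=t\Sigma-s\Sigma'$. Given $(\Sigma,\Sigma',\beta_t)$, the matrix $H$ is normal with mean $\beta_t\Sigma_t^{-1}G$. Its rows are independent with covariance $\Sigma+\Sigma'-G\Sigma_t^{-1}G$. In particular,
$$G\Sigma_t^{-1}G\preceq\Sigma+\Sigma'\preceq N_t\Sigma_t .$$
With $\|\cdot\|$ the Frobenius norm, the conditional mean of $\operatorname{tr}(HS_t^{-1}H^T)$ is thus at most
$$m\operatorname{tr}\{S_t^{-1}(\Sigma+\Sigma')\}+\|\beta_t\Sigma_t^{-1/2}\|^2\,\|\Sigma_t^{-1/2}GS_t^{-1/2}\|^2\le N_t\{m+\operatorname{tr}(S_t\Sigma_t^{-1})\}\operatorname{tr}(S_t^{-1}\Sigma_t).$$
Integrate over $\beta_t$ given $(\Sigma,\Sigma')$ and apply Lemma 4.1. This bounds the left side of the lemma by
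$$C(ts)^{\eta-2}E_0\big[\phi(\beta)(m+\operatorname{tr}W)\operatorname{tr}W^{-1}\big],\qquad W=S^{1/2}PS^{1/2}.$$
Under $\Pi_0$, the matrix $W$ is $W(n,I)$ and independent of $\beta$. Also $\operatorname{tr}W\sim\chi^2_{np}$ is independent of $W/\operatorname{tr}W$. Hence
$$E[(m+\operatorname{tr}W)\operatorname{tr}W^{-1}]=\frac{p\,(m+np-2)}{n-p-1}.$$
This is at most $C$, because $n-p-1=\delta+m-2\ge cm$. □

### 4.2 The Spectral Gap

The next lemma is a Cramér–Rao inequality. It converts derivatives along a segment into conditional variances.

**Lemma 4.3.** *If $f$ is bounded, then $g$ is smooth, and its derivative at $\beta$ in any direction $H$ satisfies*
$$|Dg(\beta)[H]|^2\le2n\,v(\beta)\operatorname{tr}(HS^{-1}H^T).$$

*Proof.* Let $M=(\beta^TH+H^T\beta)/2$. Differentiating the $W(n,S^{-1})$ density gives $Dg(\beta)[H]=-\operatorname{Cov}(f,\operatorname{tr}(MP)\mid\beta)$. Since $\beta S^{-1/2}$ has operator norm at most one,
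$$\operatorname{Var}(\operatorname{tr}(MP)\mid\beta)=2n\|S^{-1/2}MS^{-1/2}\|^2\le2n\|HS^{-1/2}\|^2 .$$
The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 4.4.** *If $0\le L\le1$, then $E_1L\ge c\,(E_0L)^\kappa$.*

*Proof.* The density $d\Pi_1/d\Pi_0$ is a constant multiple of $\Omega=|P|^{p-1}\exp(-\operatorname{tr}P/(4\alpha))$. By Bartlett's decomposition, under $\Pi_0$,
$$\Omega=e^{-X_0/(4\alpha)}\prod_{i=1}^p\Omega_i,\qquad\Omega_i=X_i^{p-1}e^{-X_i/(4\alpha)},$$
with independent $X_0\sim\chi^2_{p(p-1)/2}$ and $X_i\sim\chi^2_{\nu-i+1}$. Since $X_p\sim\chi^2_\delta$, considering $X_p<1$ and $X_p\ge1$ separately gives, for all $u>0$,
$$\Pr(\Omega_p<u)\le\Pr(X_p^{p-1}<ue^{1/(4\alpha)})+u^\alpha Ee^{X_p/4}\le Cu^\alpha .$$
For $i<p$, the moment $E\Omega_i^{-\alpha}=E[X_i^{-\delta/2}e^{X_i/4}]$ is finite because $\nu-i+1>\delta$. So is $Ee^{X_0/4}$. Conditioning on these variables gives $\Pi_0(\Omega<u)\le Cu^\alpha$. Hence
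$$E_0[L\Omega]\ge u\,(E_0L-Cu^\alpha).$$
Choose $u$ so that $Cu^\alpha=E_0L/2$. □

**Theorem 4.1.** *For $p\ge2$ and $m\ge2$, every quasi-concave likelihood satisfies $\operatorname{Gap}(L)\ge cZ(L)^\kappa/m$.*

*Proof.* Normalize $\sup L=1$, and let $f$ be bounded. Quasi-concavity gives $L(\beta)L(\beta')\le L(\beta_t)$. We apply Minkowski's inequality, Lemma 4.3, and then Lemma 4.2 with $\phi=Lv$:
$$\begin{aligned}\big(E[L(\beta)L(\beta')(g(\beta)-g(\beta'))^2]\big)^{1/2}&\le\int_0^1\big(2nE[L(\beta_t)v(\beta_t)\operatorname{tr}(HS_t^{-1}H^T)]\big)^{1/2}dt\\&\le C\,(m\,E_0[Lv])^{1/2}\int_0^1(t(1-t))^{\eta/2-1}dt.\end{aligned}$$
The last integral is finite. Conditioning on $\beta'$ shows that the square of the left side is at least $E_1[L]\,E_0[L]\operatorname{Var}_Lg$. Therefore
$$\operatorname{Var}_Lg\le\frac{Cm}{E_1L}\,E_Lv .$$
By (2.1), $\operatorname{Gap}(L)\ge cE_1L/m$. Lemma 4.4 completes the proof. □

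## 5 Examples

### 5.1 Example 1: One Logistic Observation

Let $p=1$. For large $R$, put $\theta=\nu\log R$ and
$$L(\beta)=\{1+\exp(\theta-\theta\beta_1/R)\}^{-1}.$$
This is the likelihood of a single success in a logit model with an offset. It is log-concave, with $\sup L=1$.

**Claim 5.1.** For $R\ge C$, we have $Z(L)\ge cR^{-\nu}$ and $\operatorname{Gap}(L)\le CR^{-\nu}(\log R)^\nu/m$.

*Proof.* Put $\sigma=\Sigma^{1/2}$ and $\sigma_0=R/\theta$. For $x\ge1$, the probability $\Pi_0(\sigma\ge x)$ lies between $cx^{-\nu}$ and $Cx^{-\nu}$. Let $f$ be a fixed smooth function of $\log(\sigma/\sigma_0)$ that equals 0 for $\sigma\le\sigma_0$ and 1 for $\sigma\ge e\sigma_0$.

We have $L\ge R^{-\nu}/2$ when $\beta_1\ge0$, and $L\ge1/2$ when $\beta_1\ge R$. The events $\{\sigma\le\sigma_0,\ \beta_1\ge0\}$ and $\{\beta_1\ge\sigma\ge R\}$ therefore each contribute at least $cR^{-\nu}$ to $E_0L$. For large $R$, $f$ equals 0 on the first and 1 on the second. So $Z\ge cR^{-\nu}$, and $Z\operatorname{Var}_Lf\ge cR^{-\nu}$ by Fact 2.1.

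Given $\beta$, Lemma 3.1 applies to $1/\sigma$ with $d=n$, and $\lambda(n)\ge m/4$. Thus
$$v(\beta)\le(C/m)\Pr(\sigma_0\le\sigma\le e\sigma_0\mid\beta).$$
Also $L\le R^{-\nu}e^{\beta_1/\sigma_0}$, so that $E_0[L\mid\sigma]\le R^{-\nu}e^{\sigma^2/(2\sigma_0^2)}$. It follows that $E_0[Lv]\le CR^{-\nu}\sigma_0^{-\nu}/m$. Dividing by $Z\operatorname{Var}_Lf$ gives the claim. □

### 5.2 Example 2: A Linear Mixed Model

Let $m\ge p\ge2$, and let $b$ be the $p\times p$ matrix formed by the first $p$ rows of $\beta$. Define
$$D_u=\operatorname{diag}(u,1-u,\dots,1-u),\qquad T_R=\{b:\|b-RD_u\|\le R/5\text{ for some }u\in\mathbf R\}.$$
The convex tube $T_R$ contains $RD_1$, of rank 1, and $RD_0$, of rank $p-1$. The prior favors large matrices of low rank. To pass from one of these points to the other inside the tube, the chain must make all $p$ eigenvalues of $\Sigma$ large.

**Lemma 5.1.** *Let $R\ge C$ and $4\le\rho\le R/10$. Suppose that $L$ depends only on $b$, and that*

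*(i) $L\le1$ everywhere, and $L\le R^{-p\nu}$ outside $T_R$;*

*(ii) $L\ge c_1$ on the balls of radius $\rho$ about $RD_0$ and $RD_1$, where $c_1>0$ depends only on $p$.*

*Then*
$$Z(L)\ge c\,(\rho/R)^{p^2}R^{-\delta},\qquad\operatorname{Gap}(L)\le\frac Cm\,(R/\rho)^{p^2}R^{-\delta\kappa}.$$

*Proof.* Put $q=P_{11}/\operatorname{tr}P$, so that
$$\|D_uP^{1/2}\|^2=\{u^2q+(1-u)^2(1-q)\}\operatorname{tr}P. \tag{5.1}$$
Let $f$ be a fixed smooth function of $q$ that equals 0 for $q\le1/3$ and 1 for $q\ge2/3$.

*Step 1: The mass near each end.* Let $D\in\{D_0,D_1\}$ have rank $r$. After permuting coordinates, $D=\operatorname{diag}(I_r,0)$. Consider the set $\mathcal B$ of matrices
$$b=\begin{pmatrix}X&Y\\U&UX^{-1}Y+N\end{pmatrix},\qquad\|X-RI_r\|,\ \|Y\|,\ \|U\|\le\rho/4,\qquad\|N\|\le1 .$$
It lies in the ball of radius $\rho$ about $RD$, and has volume at least $c\rho^{r(2p-r)}$. Each $b\in\mathcal B$ is within distance 1 of a matrix of rank $r$. So $r$ of its singular values are at most $2R$, and the others are at most 1. The prior density of $b$ is proportional to $|I+b^Tb|^{-(\nu+p)/2}$. Hence
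$$\Pi_0(\mathcal B)\ge c\rho^{r(2p-r)}R^{-r(\nu+p)}\ge c\,(\rho/R)^{p^2}R^{-r(\nu-p+r)}. \tag{5.2}$$
Taking $r=1$ gives the bound on $Z(L)$.

*Step 2: The variance of $f$.* Given $b$, we have $P\sim W(\nu+p,(I+b^Tb)^{-1})$. So $\|bP^{1/2}\|^2$ is at most a $\chi^2_{p(\nu+p)}$ variable. If $b\in\mathcal B$, one of its singular values is at most 1, so $2\operatorname{tr}P$ is at least a $\chi^2_{\nu+p}$ variable. With conditional probability at least $1/2$ we thus have $\|bP^{1/2}\|^2\le C\operatorname{tr}P$. In that case, for large $R$,
$$R\|DP^{1/2}\|\le(C+\rho)(\operatorname{tr}P)^{1/2}\le\tfrac12R\,(\operatorname{tr}P)^{1/2}.$$
By (5.1), this forces $f=0$ if $D=D_1$, and $f=1$ if $D=D_0$. Since $(p-1)(\nu-1)\ge\delta$, Fact 2.1 and (5.2) give
$$E_0[L]\operatorname{Var}_Lf\ge c\,(\rho/R)^{p^2}R^{-(p-1)(\nu-1)}. \tag{5.3}$$

*Step 3: The conditional variance.* We use the inequality of Brascamp and Lieb (1976). For a density $e^{-V}$ on an open convex set with $\nabla^2V\succ0$, it states that $\operatorname{Var}f\le E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$.

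For the $W(n,S^{-1})$ density, the Hessian of $V$ is the form $H\mapsto\frac12(n-p-1)\operatorname{tr}\{(P^{-1}H)^2\}$. If $\operatorname{tr}\{(P^{-1}H)^2\}\le1$, then $-P\preceq H\preceq P$, and the derivative of $q$ in the direction $H$ is at most 2 in absolute value. Since $n-p-1\ge cm$, we obtain
$$v(\beta)\le(C/m)\Pr(1/3<q<2/3\mid\beta).$$

Suppose that $b\in T_R$ and $1/3<q<2/3$. By (5.1),
$$\|bP^{1/2}\|\ge(6^{-1/2}-\tfrac15)R\,(\operatorname{tr}P)^{1/2}\ge\tfrac15R\,(\operatorname{tr}P)^{1/2}.$$
Under $\Pi_0$, the variables $\|bP^{1/2}\|^2\sim\chi^2_{p^2}$ and $\operatorname{tr}P\sim\chi^2_{p\nu}$ are independent. So this event has probability at most $CR^{-p\nu}$. Together with (i), this gives $E_0[Lv]\le CR^{-p\nu}/m$.

Divide by (5.3), and note that $p\nu-(p-1)(\nu-1)=\nu+p-1=\delta\kappa$. □

Let $e_1,\dots,e_p$ be the standard basis vectors. Consider the model with one fixed effect $\mu\sim N(0,1)$ and
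$$y_1=\beta_1-R\mu e_1+\varepsilon_1,\qquad y_i=\beta_i+R\mu e_i+\varepsilon_i\quad(2\le i\le p),$$
where the entries of the errors are independent with a known law. Suppose we observe $y_1=0$ and $y_i=Re_i$ for $2\le i\le p$. The matrix of residuals is then $RD_\mu-b$.

**Claim 5.2.** Let $R\ge C$.

(a) If the errors are uniform on $[-R/(5p),R/(5p)]$, then $Z(L)\ge cR^{-\delta}$ and $\operatorname{Gap}(L)\le CR^{-\delta\kappa}/m$. The same bounds hold for $L=1\{b\in T_R\}$.

(b) If the errors are normal with variance $\rho^2=R^2/(50p\nu\log R)$, then
$$Z(L)\ge cR^{-\delta}(\log R)^{-p^2/2},\qquad\operatorname{Gap}(L)\le CR^{-\delta\kappa}(\log R)^{p^2/2}/m .$$

*Proof.* In (a), $L$ is proportional to the prior probability, over $\mu$, that every entry of $b-RD_\mu$ is at most $R/(5p)$ in absolute value. This probability vanishes outside $T_R$. It satisfies (ii) with $\rho=R/(10p)$, as is seen by taking $\mu$ within $1/(10p)$ of 0 or of 1. The indicator of $T_R$ satisfies the same conditions.

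In (b), the Gaussian integral over $\mu$ is proportional to
$$\max_\mu\exp\{-\|b-RD_\mu\|^2/(2\rho^2)-\mu^2/2\}.$$
This function satisfies (i), and it satisfies (ii) with $c_1=e^{-1}$. Lemma 5.1 now gives both parts. □

**Remark 5.1.** The slow convergence in these examples is not caused by a lack of identification. Multiply $L$ by $e^{-\epsilon\|\beta\|^2}$. By dominated convergence, the bounds in Claims 5.1 and 5.2 persist for small enough $\epsilon>0$. The logistic and normal examples then satisfy the strict concavity, compactness and smoothness conditions of Nygren's Theorem 4.1.

### 5.3 Proof of Theorem 2.1

If $Z\ge z$, then $h(Z)\ge c\,h(z)$. The lower bound therefore follows from Theorems 3.3 and 4.1.

For the upper bound, let $z_0>0$ be small enough, depending on $p$ and $\nu$. If $z\le z_0$, choose $R$ so that the lower bound for $Z(L)$ equals $z$, in Claim 5.1 when $p=1$ and in Claim 5.2(a) when $p\ge2$. The resulting log-concave likelihood has gap at most $Ch(z)/m$. If $z>z_0$, then $\gamma(z)\le\operatorname{Gap}_0\le C/m\le Ch(z)/m$ by Fact 2.2. □

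## 6 Concluding Discussion

With an unknown covariance matrix, the prior remains a benchmark for the sampler, up to a factor determined by the evidence ratio. Scalar and vector effects differ in an essential way. By Theorem 3.1, a convex constraint costs the scalar sampler at most a universal factor. By Claim 5.2, it can slow the vector sampler as much as any log-concave likelihood can, up to constants.

The lower bounds do not require the likelihood to identify the random effects. In particular, Theorem 3.2 applies to the logit model with all-or-nothing counts in subsection 6.3 of Nygren's paper, which is described there as not geometrically ergodic on the basis of a simulation. With a proper prior and exact block updates, that sampler has a positive spectral gap.

Theorem 2.1 is a worst-case statement. The evidence ratio is often exponentially small in the number of observations, and for data that agree with the model the actual gap can be far larger than $\gamma(Z)$. The factor $1/m$ in our examples comes from groups that carry little or no data. We have not tracked the dependence of the constants on $p$ and $\nu$, except in Theorems 3.1 and 3.2. For $2\le m<p$ we have proved the lower bound but not its sharpness.

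## 7 Appendix A: A Poincaré Inequality

We prove Lemma 3.1 by the test function method of Chen and Wang (1997).

The variable $x=\log\tau$ has density proportional to $e^{-U}$, where $U(x)=W(e^x)-dx$. Put $u(x)=e^xW'(e^x)$. Then $U'=u-d$, and $u'\ge u$ by the convexity of $W$. Let $a=\min(1,d/2)$, so that $\lambda:=\lambda(d)=a(d-a)$. Choose an increasing function $G$ with $G''/G'=\min(u,0)-a$, and set
$$H=U'G'-G''=G'\,\{\max(u,0)-(d-a)\}.$$
Where $u>0$, we have $H'/G'=u'-au+a(d-a)\ge\lambda$. Almost everywhere on $\{u\le0\}$, we have $H'/G'=(a-u)(d-a)\ge\lambda$. Since $H$ is locally Lipschitz, $H-\lambda G$ is nondecreasing.

Restrict the law of $x$ to an interval $[x_0,x_1]$, and let $\pi$ be the normalized density. Put $J=G'\pi\ge0$, so that $H\pi=-J'$. For $r$ in the interval,
$$\begin{aligned}\lambda\operatorname{Cov}(G,1_{x>r})&\le\operatorname{Cov}(H,1_{x>r})\\&=J(r)-J(x_1)\Pr(x\le r)-J(x_0)\Pr(x>r)\le J(r).\end{aligned}$$
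For a $C^1$ function $F$ and $x<y$, the Cauchy–Schwarz inequality gives
$$(F(y)-F(x))^2\le(G(y)-G(x))\int_x^y\frac{F'^2}{G'} .$$
Integrating against $\pi(x)\pi(y)$ over $x<y$, we obtain
$$\operatorname{Var}F\le\int_{x_0}^{x_1}\frac{F'(r)^2}{G'(r)}\operatorname{Cov}(G,1_{x>r})\,dr\le\frac1\lambda\int_{x_0}^{x_1}F'^2\pi .$$
Take $F(x)=\phi(e^x)$ and let the interval increase to $\mathbf R$. □

## 8 Appendix B: Sums of Inverse-Wishart Matrices

In this section we prove Lemma 4.1. Scalar functions are applied to positive definite matrices through their eigenvalues.

### 8.1 Reduction to an Eigenvalue Integral

The matrices $A=t^2\Sigma$ and $B=s^2\Sigma'$ are independent, with laws $IW(\nu,t^2I)$ and $IW(\nu',\xi^2s^2I)$. Let $M=A+B=\Sigma_t$, and in this section write $P=M^{-1}$. Define a positive definite matrix $W$ by
$$B=M^{1/2}(I+W)^{-1}M^{1/2},\qquad A=M^{1/2}(I+W^{-1})^{-1}M^{1/2}.$$
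Then $dA\,dB=|M|^{(p+1)/2}|I+W|^{-(p+1)}dM\,dW$. Put
$$\begin{aligned}\zeta(w)&=t^\nu s^{\nu'}(1+1/w)^{\nu/2}(1+w)^{\nu'/2},\\ \ell(w)&=\frac{w}{t^2(1+w)}+\frac1{s^2(1+w)},\\ \Upsilon(w)&=t^2(1+1/w)+\xi^2s^2(1+w)-1.\end{aligned}$$
We have $N_t=\operatorname{tr}\ell(W)$. Multiply the joint density of $(M,W)$ by $N_t$, integrate out $W$, and divide by the $IW(\nu,I)$ density of $M$. The result is a constant multiple of
$$\mathcal J=|P|^{\nu'/2}\int\operatorname{tr}\ell(W)\,|\zeta(W)|\,\operatorname{etr}(-P\Upsilon(W)/2)\,\frac{dW}{|W|^{(p+1)/2}}.$$
It suffices to show that $\mathcal J\le C(ts)^{\eta-2}$ for every $P$.

Completing a square gives
$$\Upsilon(w)=(tw^{-1/2}-\xi sw^{1/2})^2+(t+\xi s)^2-1,$$
and $(t+\xi s)^2-1\ge2(\xi-1)s$. Keeping only the fraction $\epsilon=(\xi-1)/(2\xi)$ of the first square, we find
$$\Upsilon(w)\ge\epsilon\,(t^2/w+s^2w)+(\xi-1)s\ge\epsilon\,Y(w),\qquad Y(w):=\max(t^2/w,\ s,\ s^2w).$$

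For $y\in(0,\infty)^p$, define
$$F(y)=\int\operatorname{etr}\big(-\tfrac\epsilon2PO\operatorname{diag}(y)O^T\big)\,dO,\qquad\Delta(y)=\prod_{i<j}e^{|\log y_i-\log y_j|/2},$$
where $dO$ is Haar probability measure on the orthogonal group. The function $F$ is symmetric and is nonincreasing in each coordinate.

In terms of eigenvectors and eigenvalues, the measure $|W|^{-(p+1)/2}dW$ is a constant multiple of
$$dO\,\prod_{i<j}\frac{|w_i-w_j|}{\sqrt{w_iw_j}}\,\prod_i\frac{dw_i}{w_i}. \tag{8.1}$$
The middle product is at most $\Delta(w)$. Writing $Y_i=Y(w_i)$, we conclude that
$$\mathcal J\le C|P|^{\nu'/2}\int F(Y_1,\dots,Y_p)\,\Delta(w)\sum_j\ell(w_j)\prod_i\zeta(w_i)\frac{dw_i}{w_i}. \tag{8.2}$$

### 8.2 Technical Details

We will compare (8.2) with the following integral.

**Claim 8.1.** For every positive definite $P$,
$$|P|^{\nu'/2}\int F(y)\Delta(y)\prod_iy_i^{\nu'/2}\frac{dy_i}{y_i}\le C .$$

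*Proof.* By symmetry we may restrict to $y_1\ge\dots\ge y_p$. Substitute $x_i=2^{-i}y_i$. Then $F(y)\le F(x)$. For $i<j$ we have $x_i\ge2x_j$, and so
$$\sqrt{y_i/y_j}\le\frac{2|x_i-x_j|}{\sqrt{x_ix_j}} .$$
By (8.1), the integral is at most
$$C\int\operatorname{etr}(-\epsilon PX/2)\,|X|^{(\nu'-p-1)/2}dX,$$
taken over positive definite $X$. This is a constant multiple of $|P|^{-\nu'/2}$. □

Split $(0,\infty)$ into three intervals, on which we define $r(w)$ and $Q(w)$ as follows.

| Interval | $Y(w)$ | $r(w)$ | $Q(w)$ |
|---|---|---|---|
| $I_-=(0,\,t^2/s]$ | $t^2/w$ | $0$ | $(Y/s)^{p-1}$ |
| $I_0=(t^2/s,\,1/s)$ | $s$ | $\log(sw/t^2)$ | $e^{(p-1)r/2}$ |
| $I_+=[1/s,\,\infty)$ | $s^2w$ | $2\log(1/t)$ | $e^{(p-1)r/2}$ |

On each interval, $\log(sw/t^2)=r\pm\log(Y/s)$, with the minus sign on $I_-$. Both $r$ and $\log(Y/s)$ are nonnegative. The triangle inequality then gives
$$|\log w_i-\log w_j|\le|\log Y_i-\log Y_j|+\tfrac2{p-1}\{\log Q(w_i)+\log Q(w_j)\}.$$
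Each index belongs to $p-1$ pairs, so
$$\Delta(w)\le\Delta(Y_1,\dots,Y_p)\prod_iQ(w_i). \tag{8.3}$$

**Claim 8.2.** Let $k=\zeta Q/Y^{\nu'/2}$. On $I_-\cup I_+$ we have $k\le C$ and $k\ell\le C(ts)^{\eta-2}$. Moreover,
$$\int_{I_0}k\,\frac{dw}w\le C,\qquad\int_{I_0}k\ell\,\frac{dw}w\le C(ts)^{\eta-2}.$$

*Proof.* On $I_-$ we have $\zeta=s^{\nu'}Y^{\nu/2}(1+w)^{(\nu+\nu')/2}$. Because $\nu'=\nu+2(p-1)$, the powers of $Y$ in $k$ cancel, and
$$k=\{s(1+w)\}^{\nu+p-1}.$$
Here $s(1+w)\le s+t^2\le1$, so $k\le s(1+w)\le1$. Since $w/t^2\le1/s$, it follows that $k\ell\le2/s$.

On $I_+$ we have $w\ge1$, so $\zeta\le Ct^\nu Y^{\nu'/2}$. Also $Q=t^{-(p-1)}$. Thus $k\le Ct^\delta$. Since $\ell\le t^{-2}+s^{-1}$, we get $k\ell\le C(t^{\delta-2}+s^{-1})\le C(ts)^{\eta-2}$.

On $I_0$ we have $1+w\le2/s$ and $t^2(1+1/w)=t^2+se^{-r}\le2e^{-r}$. Hence $k\le Ce^{-\delta r/2}$. One of $s$ and $t$ is at least $1/2$, which together with $w>t^2/s$ gives $s(1+w)\ge1/4$. So
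$$\ell\le e^r/s+4/s\le5e^r/s .$$
Finally, $dw/w=dr$ with $0<r<2\log(1/t)$. The first integral is therefore at most $C$, and the second is at most
$$\frac Cs\int_0^{2\log(1/t)}e^{(1-\eta/2)r}dr\le\frac Cs\,t^{\eta-2}.\qquad\square$$

*Proof of Lemma 4.1.* Insert (8.3) into (8.2). The integrand becomes at most
$$F(Y_1,\dots,Y_p)\,\Delta(Y_1,\dots,Y_p)\sum_j\ell(w_j)\prod_ik(w_i)Y_i^{\nu'/2}.$$
Split the integral into $p\,3^p$ terms, according to the index $j$ and the interval containing each $w_i$.

For a coordinate in $I_-$ or $I_+$, use the pointwise bounds of Claim 8.2 and substitute $y_i=Y(w_i)$. This map is one-to-one on each of these intervals, and carries $dw_i/w_i$ to $dy_i/y_i$.

For a coordinate in $I_0$, we have $Y_i=s$, and we integrate out $w_i$ using Claim 8.2. We then replace the value $y_i=s$ by an average over $[s/2,s]$ with respect to $dy_i/y_i$. This does not decrease $F$, and it changes $\Delta(y)\prod_iy_i^{\nu'/2}$ by at most a bounded factor.

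Each term is thus at most $C(ts)^{\eta-2}$ times the quantity in Claim 8.1. Hence $\mathcal J\le C(ts)^{\eta-2}$. □
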